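# A SHORT PROOF OF ACTIVE SET IDENTIFICATION FOR TRUST REGION ALGORITHMS WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Conn, Gould, and Toint that their trust region algorithms find the active bounds in finitely many iterations. The assumptions are bounded iterates, a continuously differentiable objective, diagonal scalings that are bounded and have bounded inverses, their growth condition on the model Hessians, strict complementarity, and steps that retain the bounds active at the Cauchy point. The iterates need not converge, and the model Hessians need not be bounded. The proof treats one variable at a time and uses no earlier convergence result.

**Key words.** trust regions, simple bounds, active set identification

**AMS(MOS) subject classifications.** primary 65K05; secondary 90C30

This note concerns Theorem 14 of Conn, Gould, and Toint [1], whose proof was corrected in [2]. The corrected argument builds on Lemma 6, Theorem 11, and Lemmas 12 and 13 of [1]. These supply a model decrease estimate, the criticality of the limit points, the structure of their connected components, and the eventual monotonicity of the active sets. Related results are due to Burke and Moré [3] and to Burke, Moré, and Toraldo [4], who assume that the iterates converge. Lescrenier [5] treats the degenerate case, and Conn, Gould, Sartenaer, and Toint [6] treat convex constraints.

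The proof below starts from the definition of the algorithm and cites none of these results. It uses neither connected components nor a criticality measure, and it never compares the models of two different iterations.

## 1. The setting.

We minimize $f$ over $\Omega=\{x\in\mathbb R^n: l\le x\le u\}$, where bounds may be infinite. We take $l_i<u_i$, since a fixed variable is always active and can be deleted. Let $P$ be the projection onto $\Omega$, let $\|\cdot\|$ be the Euclidean norm, and let $I(x)$ be the set of indices $i$ with $[x]_i\in\{l_i,u_i\}$. A point $x\in\Omega$ is *critical* if $[x]_i=l_i$ whenever $[\nabla f(x)]_i>0$, and $[x]_i=u_i$ whenever $[\nabla f(x)]_i<0$.

Iteration $k$ has a point $x_k\in\Omega$, a radius $\Delta_k>0$, a nonsingular diagonal matrix $D_k$, and a model

$$m_k(x_k+s)=f_k+g_k^Ts+\tfrac12 s^TB_ks,$$

where $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $B_k$ is symmetric. Put

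$$w_k=D_k^{-2}g_k,\qquad d_k(t)=P[x_k-tw_k]-x_k\quad(t\ge0).$$

The generalized Cauchy point $x_k^C=x_k+d_k(t_k^C)$ minimizes the model along this path, subject to $\|D_kd_k(t)\|\le\nu\Delta_k$. We need only the following property, which holds both for the first local minimizer and for a global one.

**(C)** If this constraint holds on $[0,\tau]$ and $m_k(x_k+d_k(t))$ is strictly decreasing there, then $t_k^C\ge\tau$ and $m_k(x_k^C)\le m_k(x_k+d_k(\tau))$.

The step $s_k$ satisfies $x_k+s_k\in\Omega$ and

$$\pi_k:=f_k-m_k(x_k+s_k)\ge\beta_1[f_k-m_k(x_k^C)],\qquad \|D_ks_k\|\le\beta_2\Delta_k. \tag{1}$$

We consider a run that does not terminate, so that $\pi_k>0$, and set $\rho_k=[f_k-f(x_k+s_k)]/\pi_k$. If $\rho_k>\mu$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Of the rules for the radius, we need only

$$\Delta_{k+1}\ge\gamma_0\Delta_k\ \text{ for all }k,\qquad \Delta_{k+1}\ge\Delta_k\ \text{ if }\rho_k\ge\eta. \tag{2}$$

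Here $\nu,\beta_1,\beta_2>0$, $0<\gamma_0<1$, and $0<\mu<\eta<1$ are constants. Let $S$ be the set of successful indices, let $L$ be the set of limit points of $\{x_k\}$, and define

$$b_k=1+\max_{j\le k}\|D_j^{-1}B_jD_j^{-1}\|.$$

The assumptions are as follows.

**(H1)** The iterates lie in a compact set, in a neighborhood of which $f$ is continuously differentiable.

**(H2)** $\|D_k^{-1}\|\le\sigma_1$ and $\|D_k\|\le\sigma_2$ for all $k$.

**(H3)** $b_k(f_k-f_{k+1})\to0$.

**(H4)** If $x_*\in L$ is critical and $i\in I(x_*)$, then $[\nabla f(x_*)]_i\ne0$.

**(H5)** $I(x_k^C)\subseteq I(x_k+s_k)$ for all $k$.

Conditions (H1)–(H4) follow from (AS.1)–(AS.7) of [1], and (H5) is condition (155) there. Second derivatives are not needed, nor is the assumption $\sum 1/b_k=\infty$. The definitions of [1] have been restated without its text at hand and checked against their use in [2]. The proof relies only on what is written in this section.

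## 2. The difficulty.

While a variable with nonzero derivative is far from its bound, relative to the radius, the model predicts a good decrease, and a small radius is not reduced. Close to the bound, however, the predicted decrease can be tiny and the step can be rejected. The original proof in [1] failed at such unsuccessful iterations.

We therefore argue backward in time. Suppose that at a late iteration the radius is very small and the variable is still far from its bound. It was also far one iteration earlier, since otherwise it would have been placed on the bound or would have stayed near it. So that earlier iteration did not reduce the radius. Repeating this argument back to a fixed iteration shows that the radius cannot have become very small.

## 3. A short proof of Theorem 14.

**THEOREM.** *For the algorithm of §1, assume* (H1)–(H5). *Then $I(x_k)=I(x_*)$ for all sufficiently large $k$ and every $x_*\in L$.*

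*Proof.* The sequence $\{f_k\}$ is nonincreasing and, by (H1), convergent. Write $\sigma=\sigma_1\beta_2$, so that $\|s_k\|\le\sigma\Delta_k$.

In the first three parts of the proof, we fix $x_*\in L$ and an index $i$ with $[\nabla f(x_*)]_i>0$, and we put

$$r_k=[x_k]_i-l_i\in[0,\infty],\qquad h_k=\min[\Delta_k,1/b_k].$$

Choose $\delta>0$ such that $\nabla f$ is continuous, with positive $i$th component, on the closed ball of radius $4\delta$ about $x_*$. Let $\omega$ be its modulus of continuity on that ball, and let $\mathcal N$ be the concentric closed ball of radius $3\delta$. By (H2), there are $\varepsilon,M>0$ such that

$$[g_k]_i\ge\varepsilon,\qquad [w_k]_i\ge\varepsilon,\qquad\|D_kw_k\|\le M\qquad\text{whenever }x_k\in\mathcal N.$$

**(i) The Cauchy point.** *There is $c\in(0,1]$ such that, whenever $x_k\in\mathcal N$,*

$$\pi_k\ge c\min[r_k,h_k], \tag{3}$$

$$r_k\le ch_k\ \Longrightarrow\ [x_k^C]_i=l_i. \tag{4}$$

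Except at finitely many breakpoints, the $j$th component of $d_k'(t)$ is either $-[w_k]_j$ or $0$. Hence $\|D_kd_k'(t)\|\le M$ and $\|D_kd_k(t)\|\le Mt$, and every term of the inner product $g_k^Td_k'(t)$ is nonpositive. For $t<r_k/[w_k]_i$, the $i$th variable is still moving, so

$$\frac{d}{dt}m_k(x_k+d_k(t))=g_k^Td_k'(t)+d_k(t)^TB_kd_k'(t)\le-\varepsilon[w_k]_i+b_kM^2t.$$

Set

$$\alpha=\min\Big[\frac{\nu}{M},\frac{\varepsilon^2}{2M^2}\Big],\qquad \tau=\min\Big[\frac{r_k}{[w_k]_i},\alpha h_k\Big].$$

For $t<\tau$, we have $\|D_kd_k(t)\|\le\nu\Delta_k$, and the derivative above is at most $-\frac12\varepsilon[w_k]_i$. Thus (C) and (1) give $t_k^C\ge\tau$ and

$$\pi_k\ge\tfrac12\beta_1\varepsilon[w_k]_i\,\tau\ge\tfrac12\beta_1\varepsilon\min[r_k,\alpha\varepsilon h_k].$$

If $r_k\le\alpha\varepsilon h_k$, then $\tau=r_k/[w_k]_i$, and so $[x_k^C]_i=l_i$. Both claims follow with $c=\min[1,\alpha\varepsilon]\min[1,\frac12\beta_1\varepsilon]$.

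**(ii) Small radii.** *There are $a>0$ and $\theta\in(0,1]$, with $\sigma\theta\le\delta$, such that, whenever $x_k\in\mathcal N$ and $b_k\Delta_k\le\theta$,*

$$r_k\ge\gamma_0c\Delta_k\ \Longrightarrow\ \rho_k\ge\eta\ \text{ and }\ f_k-f_{k+1}\ge a\|s_k\|, \tag{5}$$

$$r_k\le c\Delta_k\ \Longrightarrow\ [x_k+s_k]_i=l_i. \tag{6}$$

Take $\theta\in(0,1]$ so small that

$$\sigma\theta\le\delta,\qquad \sigma\omega(\sigma\theta)+\tfrac12\beta_2^2\theta\le(1-\eta)\gamma_0c^2,\qquad (c+\sigma)\theta<u_i-l_i.$$

Note that $b_k\Delta_k\le\theta$ implies $h_k=\Delta_k\le\theta$.

If $r_k\ge\gamma_0c\Delta_k$, then $\pi_k\ge\gamma_0c^2\Delta_k$ by (3). The mean value theorem then gives

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le\big[\sigma\omega(\sigma\theta)+\tfrac12\beta_2^2\theta\big]\Delta_k\le(1-\eta)\pi_k.$$

Hence $\rho_k\ge\eta$, and (5) holds with $a=\eta\gamma_0c^2/\sigma$.

If $r_k\le c\Delta_k$, then (4) and (H5) put $[x_k+s_k]_i$ on a bound. It is the lower bound, because $[x_k+s_k]_i-l_i\le(c+\sigma)\theta<u_i-l_i$. This proves (6).

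**(iii) The backward induction.** *If $x_k\to x_*$ along an infinite set $K\subseteq S$, then*

$$[x_*]_i=l_i,\qquad\text{and}\qquad[x_k^C]_i=l_i\ \text{ for all large }k\in K. \tag{7}$$

It is enough to show that $r_k\le ch_k$ for all large $k\in K$. Indeed, (4) then gives the second assertion, while (3) gives $\mu cr_k\le f_k-f_{k+1}\to0$ and hence the first.

Suppose instead that $r_q>ch_q$ for infinitely many $q\in K$. For large such $q$, (3) yields

$$b_q(f_q-f_{q+1})\ge\mu c^2\min[b_q\Delta_q,1].$$

By (H3), $b_q\Delta_q$ tends to zero along these indices, and so does $\Delta_q$. Fix $p$ with $f_p-\lim f_k\le a\delta$. Then fix one of these indices $q>p$ for which

$$\|x_q-x_*\|\le\delta,\qquad b_q\Delta_q\le\gamma_0\theta,\qquad\Delta_q<\Delta_p. \tag{8}$$

We show, for $k=q,q-1,\dots,p$, that

$$\Delta_k\le\Delta_q,\qquad r_k>c\Delta_k,\qquad a\|x_k-x_q\|\le f_k-f_q. \tag{9}$$

This is true for $k=q$, since $h_q=\Delta_q$. Assume it for $k+1$, where $p\le k<q$. By (2) and the monotonicity of $\{b_k\}$,

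$$b_k\Delta_k\le b_q\Delta_{k+1}/\gamma_0\le b_q\Delta_q/\gamma_0\le\theta.$$

It follows that $\|s_k\|\le\sigma\theta\le\delta$. Also $\|x_{k+1}-x_q\|\le(f_p-f_q)/a\le\delta$, so

$$\|x_k-x_*\|\le\|s_k\|+\|x_{k+1}-x_q\|+\|x_q-x_*\|\le3\delta.$$

Thus (5) and (6) apply to iteration $k$.

If this iteration were unsuccessful, we would have $r_k=r_{k+1}>c\Delta_{k+1}\ge\gamma_0c\Delta_k$, and (5) would make it successful. It is therefore successful. Since $r_{k+1}>0$, (6) now forces $r_k>c\Delta_k$. Then (5) and (2) give

$$\Delta_k\le\Delta_{k+1},\qquad a\|x_k-x_{k+1}\|\le f_k-f_{k+1}.$$

Together with (9) for $k+1$, these inequalities prove (9) for $k$.

At $k=p$ we obtain $\Delta_p\le\Delta_q$, contrary to (8). This establishes (7). Reversing the sign of the $i$th variable shows that (7) holds with $u_i$ in place of $l_i$ when $[\nabla f(x_*)]_i<0$.

**(iv) Identification.** If $S$ is finite, the iterates are eventually constant and the theorem is immediate. So let $S$ be infinite, and let $x_k\to x_*$ along any infinite set $K\subseteq S$. Applying (iii) to each nonzero component of $\nabla f(x_*)$ shows that $x_*$ is critical. By (H4), these components include all those indexed by $I(x_*)$. Hence, for all large $k\in K$,

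$$I(x_k)\subseteq I(x_*)\subseteq I(x_k^C)\subseteq I(x_{k+1}). \tag{10}$$

The first inclusion holds because $x_k\to x_*$, the second by (7), and the third by (H5).

If $I(x_k)\not\subseteq I(x_{k+1})$ for infinitely many $k$, these iterations are successful, and a convergent subsequence of them violates (10). The sets $I(x_k)$ are therefore eventually nondecreasing, and so eventually equal to one set $I_\infty$. Since unsuccessful iterations do not move the iterate, every $x_*\in L$ is a limit along some $K\subseteq S$. For this $K$, (10) gives $I(x_*)=I_\infty$. □

Two remarks complete the comparison with [1]. First, (7) specifies which of the two bounds is reached. The proof is therefore unchanged if $I(x)$ is taken to distinguish lower from upper bounds, both in (H5) and in the conclusion.

Second, part (iii) shows, without (H4), that all limit points are critical when $S$ is infinite. The same is true for finite $S$ if, as in [1], $\sum1/b_k=\infty$ and each unsuccessful iteration multiplies the radius by at most some $\gamma_1<1$. For in that case $\Delta_k$ decays geometrically. If the final iterate were not critical, (5) or its upper bound counterpart would force $b_k\Delta_k>\theta$ for all large $k$, and $\sum 1/b_k$ would converge.

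## 4. Acknowledgments.

The theorem is due to Conn, Gould, and Toint [1], [2]. Part (i) is a one-variable form of their Cauchy decrease estimate, which descends from Powell [7], and (5) is the standard accuracy argument for small radii. Bounding the distance traveled by the decrease in $f$ is a classical device, usually credited to Thomas [8]. The eventual monotonicity of the active sets is Lemma 13 of [1], obtained here as a consequence of (10). The contribution of this note is the backward induction (9), which yields criticality and identification together, and which I have not seen elsewhere.
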